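# Under Constraints, Fisher Non-Degeneracy Gives an Approximation Ratio, Not Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence proofs for Policy Gradient (PG) methods often rest on Fisher non-degeneracy and a small compatible function approximation error. We study what these conditions guarantee when the parameters must lie in a convex set $\Theta\subset\mathbb R^d$. Let $r$ be the inradius of $\Theta$, and let $\chi$ be the score bound divided by the Fisher lower bound. With zero approximation error, a normalized variance-reduced PG method attains a fraction $\varrho(2r/\chi)$ of the range of the objective, up to an error $\epsilon$, from $\mathcal O(\epsilon^{-2})$ trajectories. Here $\varrho$ is explicit, and $\varrho(t)=1-e^{-t}$ for $t\le\ln2$. On every centrally symmetric $\Theta$, we prove that improving this fraction by more than $(1-\gamma)/(4\gamma)$, where $\gamma$ is the discount factor, takes $e^{\Omega(d)}$ trajectories for any algorithm. For global optimization, the threshold is exact at every $\gamma\in(0,1)$: all policies are optimal if $r>\chi\ln2$, and the problem is exponentially hard if $r<\chi\ln2$.

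**Table 1.** Guarantees under Fisher non-degeneracy with zero compatible function approximation error. *Ratio* is the fraction of the range of the objective attained up to $\epsilon$. The functions $\varrho$ and $\varrho_\gamma$ are defined in (3) and differ by at most $(1-\gamma)/(4\gamma)$.

| Result | Parameter set | Ratio | Trajectories |
|---|---|---|---|
| `LVR-PG` (Cesani et al., 2026) | $\mathbb R^d$ | $1$ | $\widetilde{\mathcal O}(\epsilon^{-2})$ |
| Any policy (arXiv:2612.38297) | $\mathbb R^d$ | $1$ | $0$ |
| Center of $\Theta$ **(Proposition 5.1)** | convex | $\varrho(r/\chi)$ | $0$ |
| `BALL-PG` **(Theorem 5.2)** | convex | $\varrho(2r/\chi)$ | $\mathcal O(\epsilon^{-2})$ |
| **Lower Bound (Theorem 3.4)** | convex, symmetric | $>\varrho_\gamma(2r/\chi)$ | $e^{\Omega(d)}$ |

## 1 Introduction

Policy Gradient (PG) methods optimize a non-concave objective, so a claim of global optimality needs structural assumptions. For general parametric policies, the usual choice is Fisher non-degeneracy (FND) together with a bound on the compatible function approximation error (Sutton et al., 1999; Agarwal et al., 2021). These conditions bound the suboptimality of a policy by a multiple of its gradient norm, plus a bias. They underlie the sample complexity bounds of Liu et al. (2020), Ding et al. (2022) and Fatkhullin et al. (2023).

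Cesani et al. (2026) recently showed that projected variance-reduced PG with defensive importance sampling needs $\widetilde{\mathcal O}(\epsilon^{-2})$ trajectories on any closed convex parameter set. They assume that the *projected* gradient dominates the suboptimality. They derive this assumption from FND only for $\Theta=\mathbb R^d$, and point out that the derivation fails under constraints.

The case $\Theta=\mathbb R^d$, however, is degenerate. Theorem 3.5 and Corollary 3.6 of arXiv:2612.38297 show that, if gradient domination holds on the whole space and rewards are bounded, every policy is already optimal up to the bias. Uniform FND can therefore say something about learning only on a constrained set, where the existing analysis does not apply.

We thus ask how good a policy can be learned under FND on a convex parameter set.

**Original Contributions.** We show that the answer is an approximation ratio, governed by the inradius $r$ of $\Theta$ and the domination constant $\chi$.

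- In Section 3, we prove that every ratio above $\varrho_\gamma(2r/\chi)$ requires $e^{\Omega(d)}$ trajectories. The bound holds on every centrally symmetric set, including balls and boxes, with exactly zero approximation error. This is our main result.
- In Sections 4 and 5, we show that a normalized variant of defensive `STORM-PG` attains the ratio $\varrho(2r/\chi)$ with $\mathcal O(\epsilon^{-2})$ trajectories. The two ratios coincide as $\gamma\to1$. We also give a guarantee for non-zero approximation error.
- In Section 5.1, we show that the hard instances are essentially as benign as possible. Their Fisher conditioning and the logarithm of their concentrability coefficient are both optimal up to constant factors.

The form of the result follows submodular maximization. There, continuous greedy attains the ratio $1-1/e$ (Calinescu et al., 2011), variance reduction brings its cost to $\mathcal O(\epsilon^{-2})$ (Hassani et al., 2020), and no polynomial number of queries does better (Nemhauser and Wolsey, 1978). Exponential lower bounds under linear realizability are due to Du et al. (2020) and Weisz et al. (2021), and we share with the latter the idea of hiding one action in an exponentially large packing. Our difficulty is different: the features are the scores of the policy itself, and they must be well conditioned and exactly compatible at every point of $\Theta$.

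## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $B(\theta,r)$ for the closed ball, $[N]=\{1,\dots,N\}$, and $x^+=\max\{x,0\}$. The *inradius* of a set is the supremum of the radii of the balls it contains.

**Interaction Protocol.** We consider a Markov Decision Process (MDP) with discount factor $\gamma\in(0,1)$ and rewards bounded by $R_{\max}$ in absolute value. The policies $\pi_\theta$ are indexed by a closed convex set $\Theta\subseteq\mathbb R^d$ with non-empty interior. They have a common support and are differentiable in $\theta$, with score $\phi_\theta(s,a)=\nabla\log\pi_\theta(a\mid s)$. We denote by $J(\theta)$ the expected discounted return, by $A^\theta$ the advantage function, and by $\nu^\theta$ the normalized discounted state-action distribution. The policy gradient theorem (Sutton et al., 1999) and the performance difference lemma (Kakade and Langford, 2002) read
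$$\nabla J(\theta)=\frac{\mathbb E_{\nu^\theta}[A^\theta\phi_\theta]}{1-\gamma},\qquad J(\theta')-J(\theta)=\frac{\mathbb E_{\nu^{\theta'}}[A^\theta]}{1-\gamma}.\tag{1}$$

Let $J^*=\sup_\Theta J$, $J_*=\inf_\Theta J$ and $\Delta=J^*-J_*$. An algorithm with budget $n$ knows $\Theta$ and the parametrization. It collects at most $n$ trajectories with arbitrary, adaptively chosen behavior, and returns $\hat\theta\in\Theta$. It *attains ratio $q$ with accuracy $\epsilon$* if
$$\mathbb E[J(\hat\theta)]\ge J_*+q\Delta-\epsilon .$$
Ratio $q=1$ is ordinary $\epsilon$-optimality.

**Policy Gradients.** Each trajectory $\tau$ is stopped with probability $1-\gamma$ after every step. Let $H$ be its length and $p_\theta$ its density. The `GPOMDP` estimator
$$g(\tau\mid\theta)=\sum_{h<H}R(s_h,a_h)\sum_{l\le h}\phi_\theta(s_l,a_l)$$
has mean $\nabla J(\theta)$ under $p_\theta$.

**Off-Policy Gradient Estimation.** Given $\theta$ and $\theta'$, defensive importance sampling (Paczolay et al., 2026) draws one trajectory from $\bar p=(p_\theta+p_{\theta'})/2$. It forms $\tilde g(\theta)=g(\tau\mid\theta)\,p_\theta(\tau)/\bar p(\tau)$, and likewise $\tilde g(\theta')$. Both estimates are unbiased, and both weights are at most $2$.

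## 3 Learning Framework

**Assumptions.** We take the FND conditions of Cesani et al. (2026, Section 5.1) and impose them only on $\Theta$.

**Assumption 3.1 (Regularity).** For all $\theta,\theta'\in\Theta$, all states $s$ and all actions $a$,
$$\|\phi_\theta(s,a)\|\le C_1,\qquad \mathbb E_{a\sim\pi_\theta(\cdot\mid s)}\|\phi_\theta(s,a)-\phi_{\theta'}(s,a)\|^2\le L_S^2\|\theta-\theta'\|^2 .$$

**Assumption 3.2 (FND).** For all $\theta\in\Theta$, $F(\theta):=\mathbb E_{\nu^\theta}[\phi_\theta\phi_\theta^\top]\succeq\mu_F I$, where $\mu_F>0$.

**Assumption 3.3 (Compatibility).** For all $\theta\in\Theta$, with $u(\theta)=F(\theta)^{-1}\nabla J(\theta)$,
$$\mathbb E_{\nu^\theta}\big[(A^\theta-(1-\gamma)u(\theta)^\top\phi_\theta)^2\big]\le\epsilon_{\rm bias}.$$
Moreover, $J$ has a maximizer $\theta^*\in\Theta$, and $\kappa:=\sup_{\theta\in\Theta}\|\nu^{\theta^*}/\nu^\theta\|_\infty<\infty$.

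We set $\chi=C_1/\mu_F$ and $\psi=\kappa\sqrt{\epsilon_{\rm bias}}/(1-\gamma)$.

Under Assumption 3.1, Cesani et al. (2026, Lemmas B.1 and D.2, and the proof of Lemma D.1) show that $\nabla J$ is $L$-Lipschitz on $\Theta$ and that
$$\mathbb E_{p_\theta}\|g(\tau\mid\theta)\|^2\le V_g,\qquad \mathbb E_{\bar p}\|\tilde g(\theta)-\tilde g(\theta')\|^2\le C_g\|\theta-\theta'\|^2,\tag{2}$$
where
$$L=\frac{R_{\max}(C_1^2+L_S)}{(1-\gamma)^2},\qquad V_g=\frac{4R_{\max}^2C_1^2}{(1-\gamma)^3},\qquad C_g=2R_{\max}^2\big(C_1^4\,\mathbb E[H^5]+2L_S^2\,\mathbb E[H^4]\big).$$

**Lower Bound for Constrained Policy Optimization.** Define
$$\varrho(t)=\begin{cases}1-e^{-t},&0\le t\le\ln2,\\ e^t/4,&\ln2\le t\le\ln4,\\ 1,&t\ge\ln4,\end{cases}\qquad\qquad \varrho_\gamma(t)=\frac{\varrho(t)}{\gamma+(1-\gamma)\varrho(t)}.\tag{3}$$
On $[0,\ln4]$, the function $\varrho$ solves $\varrho'=\max\{\varrho,1-\varrho\}$ with $\varrho(0)=0$. Also,
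$$0\le\varrho_\gamma-\varrho=\frac{(1-\gamma)\varrho(1-\varrho)}{\gamma+(1-\gamma)\varrho}\le\frac{1-\gamma}{4\gamma},$$
and $\varrho_\gamma(t)<1$ exactly when $t<\ln4$.

**Theorem 3.4 (Sample Complexity Lower Bound).** *Fix $\gamma\in(0,1)$, $t\in(0,\ln4)$ and $q\in(\varrho_\gamma(t),1]$, and let*
$$\delta=\tfrac1{12}\big[q\big(\gamma+(1-\gamma)\varrho(t)\big)-\varrho(t)\big]>0 .$$
*Let $d\ge2$, and let $\Theta\subset\mathbb R^d$ be any centrally symmetric closed convex set with inradius $r\in(0,\infty)$. There are a smooth parametrization on $\Theta$ and a family of finite MDPs with rewards in $[0,1]$ that satisfy Assumptions 3.1–3.3 with*
$$\epsilon_{\rm bias}=0,\qquad 2r/\chi=t,\qquad C_1^2/\mu_F=\mathcal O(d),\qquad L_S=\mathcal O(C_1^2),\qquad \ln\kappa=\mathcal O(d).$$
*Any algorithm that attains ratio $q$ with accuracy $\epsilon<6\delta/(1-\gamma)$ on the whole family has budget*
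$$n>\delta\,e^{(d-1)/8}-1 .$$
*The hidden constants depend only on $(\gamma,t,q)$.*

The proof is in Appendix C. It also covers algorithms that may query any state-action pair from a generative model.

In the construction, one coordinate of $\theta$ tilts the policy toward high rewards, and the return grows along it almost as slowly as the assumptions permit. Near the point where this coordinate reaches the boundary of $\Theta$, we place exponentially many small cells. The policies in one unknown cell are much better, but only one particular first action reveals which cell it is.

The main obstacle is compatibility. The advantage of that first action depends on whether its cell is the good one, and the same scores must represent it exactly in both cases. We arrange this by making the natural gradient point in slightly different directions in the two cases.

**Matching the Lower Bound.** Theorem 3.4 shows that the failure of FND to imply projected gradient domination cannot be repaired by a better proof or a better update rule. It remains to show that ratios up to $\varrho(2r/\chi)$ can be attained cheaply.

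## 4 The `BALL-PG` Algorithm

The algorithm starts at the center of a ball of radius $r$ contained in $\Theta$, and follows the estimated gradient for a total length $r$. It never leaves the ball, so it needs no projection.

The estimator is recursive momentum (Cutkosky and Orabona, 2019; Yuan et al., 2020) with defensive weights. This is the member of the `LVR-PG` family that never refreshes. Normalized steps were combined with recursive PG estimators by Fatkhullin et al. (2023) and Barakat et al. (2023). Only the initialization and the path length are specific to our problem.

> **Algorithm 1: `BALL-PG`**
>
> **Input:** a ball $B(\theta_0,r)\subseteq\Theta$, and $K$, $N_0$, $\alpha$.
>
> 1. Let $\hat g_0$ be the average of $g(\tau\mid\theta_0)$ over $N_0$ trajectories of $\pi_{\theta_0}$.
> 2. For $k=0,\dots,K-1$:
>    - set $\theta_{k+1}=\theta_k+\frac rK\,\hat g_k/\|\hat g_k\|$, with $0/0=0$;
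>    - draw one trajectory from $(p_{\theta_k}+p_{\theta_{k+1}})/2$;
>    - set $\hat g_{k+1}=\tilde g(\theta_{k+1})+(1-\alpha)\big(\hat g_k-\tilde g(\theta_k)\big)$.
> 3. Return $\theta_K$.

## 5 Convergence and Optimality

Half of the guarantee comes from the starting point and needs no data. The proofs for this section are in Appendix B.

**Proposition 5.1 (Interior Points).** *Under Assumptions 3.1–3.3, let $B(\theta_0,r)\subseteq\Theta$ and $\Delta>0$.*

*(i) It holds that*
$$J^*-J(\theta_0)\le\psi+\Delta\exp\Big(-\max\Big\{\frac r\chi,\ \frac{\mu_Fr^2}{\ln\kappa}\Big\}\Big).$$

*(ii) If $\epsilon_{\rm bias}=0$, then $r\le\chi\ln2$ and $J(\theta_0)\ge J_*+\varrho(r/\chi)\Delta$.*

Letting $r\to\infty$ in (i) recovers the degeneracy of the unconstrained case found in arXiv:2612.38297. Learning doubles the effective radius.

**Theorem 5.2 (Approximation Ratio of `BALL-PG`).** *Under Assumptions 3.1–3.3, let $B(\theta_0,r)\subseteq\Theta$ and $0<\epsilon\le r\sqrt{V_g}$. With the parameters (6) of Appendix B, `BALL-PG` satisfies the following.*

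*(i) $J^*-\mathbb E[J(\theta_K)]\le\psi+e^{-2r/\chi}\Delta+\epsilon$.*

*(ii) If $\epsilon_{\rm bias}=0$, it attains ratio $\varrho(2r/\chi)$ with accuracy $\epsilon$.*

*Up to lower-order terms in $1/\epsilon$, and for fixed $C_1$ and $L_S$, its budget is*
$$n=\mathcal O\left(\frac{R_{\max}^2}{\epsilon^2}\left[\frac{r^2}{(1-\gamma)^3}+\frac{r^3}{(1-\gamma)^4}\right]\right).$$

*Proof sketch.* We describe the case $\epsilon_{\rm bias}=0$.

**Part I: Two-Sided Domination.** The gradient controls the distance to the worst value as well as to the best one. For the normalized return $j=(J-J_*)/\Delta$, this reads $\chi\|\nabla j\|\ge\max\{j,1-j\}$. The function $\varrho^{-1}\circ j$ therefore has slope at least $1/\chi$ everywhere.

**Part II: The Two Halves of the Path.** One could descend from $\theta_0$ for a length $r$ without leaving $\Theta$. Since $\varrho^{-1}\circ j\ge0$, its value at $\theta_0$ is at least $r/\chi$. Ascending for a length $r$ adds another $r/\chi$.

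**Part III: Estimation.** A gradient error of order $\epsilon/r$ along the path costs order $\epsilon$ in return. Recursive momentum keeps the error at this level within the stated budget. ∎

**Remark 5.3 (A Dichotomy for Global Optimization).** Let $\epsilon_{\rm bias}=0$, let $\Theta$ be centrally symmetric, and fix any $\gamma\in(0,1)$. If $r>\chi\ln2$, every policy in $\Theta$ is optimal, by Proposition 5.1(ii). If $r/\chi$ is a fixed number below $\ln2$, reaching a sufficiently small constant accuracy takes $e^{\Omega(d)}$ trajectories in the worst case, by Theorem 3.4 with $q=1$.

### 5.1 On Conditioning and Concentrability

Taking the trace of $F(\theta)$ gives $C_1^2/\mu_F\ge d$ on every instance. The conditioning in Theorem 3.4 is therefore optimal up to a constant.

The concentrability coefficient in Theorem 3.4 is exponential in $d$. In the unconstrained guarantee of Cesani et al. (2026, Corollary 5.1), $\kappa$ enters only through $\psi$, which vanishes here. Theorem 3.4 shows that no such $\kappa$-free guarantee extends to constrained sets.

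Moreover, $\kappa$ must be this large. Since $\mu_Fr^2=(r/\chi)^2C_1^2/\mu_F\ge(r/\chi)^2d$, Proposition 5.1(i) gives the following.

**Corollary 5.4.** *Under Assumptions 3.1–3.3, let $\epsilon_{\rm bias}=0$, $\Delta>0$, $B(\theta_0,r)\subseteq\Theta$ and $t=2r/\chi$. Then*
$$J^*-J(\theta_0)\le\Delta\exp\Big(-\frac{t^2d}{4\ln\kappa}\Big).$$

For fixed $t$ and $\ln\kappa=o(d)$, the center thus attains ratio $1-o(1)$ without any data.

## 6 Conclusions

On a convex parameter set, FND and compatibility guarantee an explicit fraction of the range of the objective. Variance-reduced PG attains this fraction at the rate $\epsilon^{-2}$. On centrally symmetric sets, it is the best fraction that a subexponential budget can guarantee as $\gamma\to1$.

Several cases remain open. For fixed $\gamma$, we do not settle the ratios between $\varrho$ and $\varrho_\gamma$. For $\epsilon_{\rm bias}>0$ and $2r>\chi\ln2$, the ratio in Theorem 5.2(i) is below $\varrho$, and we do not know whether it is tight. Finally, our lower bound uses the symmetry of $\Theta$ and the requirement $\hat\theta\in\Theta$, and it does not exclude budgets polynomial in $\kappa$.

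## Appendix A: Intermediate Results

Part (i) of the next lemma is the standard consequence of FND (Ding et al., 2022; Cesani et al., 2026, Lemma C.1).

**Lemma A.1 (Domination).** *Under Assumptions 3.1–3.3, the following hold for every $\theta\in\Theta$.*

*(i) $J^*-J(\theta)-\psi\le u(\theta)^\top\mathbb E_{\nu^{\theta^*}}[\phi_\theta]\le\chi\|\nabla J(\theta)\|$.*

*(ii) If $\epsilon_{\rm bias}=0$, then $\max\{J^*-J(\theta),\,J(\theta)-J_*\}\le\chi\|\nabla J(\theta)\|$.*

*Proof.* Let $\mathcal E=A^\theta-(1-\gamma)u(\theta)^\top\phi_\theta$. By (1),
$$J(\theta')-J(\theta)=u(\theta)^\top\mathbb E_{\nu^{\theta'}}[\phi_\theta]+\frac{\mathbb E_{\nu^{\theta'}}[\mathcal E]}{1-\gamma}.$$
The first term is at most $C_1\|u(\theta)\|\le\chi\|\nabla J(\theta)\|$ in absolute value. For $\theta'=\theta^*$, the second is at most $\kappa\,\mathbb E_{\nu^\theta}|\mathcal E|/(1-\gamma)\le\psi$. This proves (i).

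The policies have a common support, so $\nu^{\theta'}\ll\nu^\theta$. If $\epsilon_{\rm bias}=0$, the second term thus vanishes for every $\theta'$. Taking the supremum and infimum over $\theta'$ proves (ii). ∎

For $y\in\mathbb R$, define
$$\Phi(y)=\int_0^y\frac{dz}{\max\{z,1-z\}}.\tag{4}$$
The function $\Phi$ is increasing and $2$-Lipschitz, and $\Phi'$ is $4$-Lipschitz. It maps $[0,1]$ onto $[0,\ln4]$, with inverse $\varrho$. We extend $\varrho$ by zero to $t<0$, which makes it non-decreasing and $1$-Lipschitz on $\mathbb R$.

## Appendix B: Convergence

### B.1 Proof of Proposition 5.1

**Part (i).** Let $G=J^*-J-\psi$, so that $G\le\Delta$. We may assume $G(\theta_0)>0$.

By Lemma A.1(i), the function $\chi\ln G^+$ has gradient norm at least $1$ wherever it is finite. Lemma D.1 gives $\chi\ln\Delta\ge\chi\ln G(\theta_0)+r$, that is, $G(\theta_0)\le\Delta e^{-r/\chi}$.

For the second exponent, we use the potential from the natural PG analysis of Agarwal et al. (2021),
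$$\mathcal K(\theta)=\mathbb E_{\nu^{\theta^*}}\big[\ln\pi_{\theta^*}(a\mid s)-\ln\pi_\theta(a\mid s)\big].$$
By the chain rule for relative entropy, $0\le\mathcal K(\theta)\le\mathrm{KL}(\nu^{\theta^*}\|\nu^\theta)\le\ln\kappa$. We have $\kappa>1$ because $\Delta>0$. The scores are bounded, so $\nabla\mathcal K=-\mathbb E_{\nu^{\theta^*}}[\phi_\theta]$. Lemma A.1(i) then reads
$$\nabla G^\top F^{-1}\nabla\mathcal K\ge G.\tag{5}$$

Let $b=\ln\kappa/(r\sqrt{\mu_F})$. Where $G>0$, set $x=b\nabla G/G$ and $y=\nabla\mathcal K/b$. By Assumption 3.2 and (5),
$$\|x+y\|^2\ge\mu_F(x+y)^\top F^{-1}(x+y)\ge4\mu_F\,x^\top F^{-1}y\ge4\mu_F .$$
Lemma D.1, applied to $(b\ln G^++\mathcal K/b)/(2\sqrt{\mu_F})$, gives
$$2r\sqrt{\mu_F}\le b\ln\frac{\Delta}{G(\theta_0)}+\frac{\ln\kappa}{b}.$$
The last term equals $r\sqrt{\mu_F}$. Hence $\ln(\Delta/G(\theta_0))\ge\mu_Fr^2/\ln\kappa$.

**Part (ii).** Let $j=(J-J_*)/\Delta$ and $U=\chi\,\Phi\circ j$, which takes values in $[0,\chi\ln4]$. By Lemma A.1(ii), $\|\nabla U\|\ge1$. Applying Lemma D.1 to $U$ and to $-U$ yields
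$$r\le U(\theta_0)\le\chi\ln4-r .$$
Both claims follow. ∎

### B.2 Proof of Theorem 5.2

Set $\bar\epsilon=\epsilon/(8r)$ and
$$\alpha=\frac{\bar\epsilon^2}{12V_g},\qquad N_0=\Big\lceil\frac{3V_g}{\bar\epsilon^2}\Big\rceil,\qquad K=\Big\lceil\max\Big\{\frac{9r\sqrt{V_gC_g}}{\bar\epsilon^2},\frac{4Lr^2}{\epsilon},\frac{8R_{\max}}{(1-\gamma)\epsilon},\frac r\chi\Big\}\Big\rceil.\tag{6}$$
Then $\alpha\in(0,1)$. The budget $N_0+K$ has the stated order because $C_g=\mathcal O(R_{\max}^2(1-\gamma)^{-5})$. Let $\eta=r/K$. All iterates lie in $B(\theta_0,r)$.

**Estimation Error.** Let $e_k=\hat g_k-\nabla J(\theta_k)$. Given the past, $e_{k+1}-(1-\alpha)e_k$ is the centered version of
$$(1-\alpha)\big(\tilde g(\theta_{k+1})-\tilde g(\theta_k)\big)+\alpha\,\tilde g(\theta_{k+1}).$$
The weights are at most $2$, so (2) gives $\mathbb E\|\tilde g(\theta_{k+1})\|^2\le2V_g$, and hence
$$\mathbb E\|e_{k+1}\|^2\le(1-\alpha)\,\mathbb E\|e_k\|^2+2C_g\eta^2+4\alpha^2V_g .$$
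Unrolling the recursion and using (6),
$$\mathbb E\|e_k\|^2\le\frac{V_g}{N_0}+\frac{2C_g\eta^2}{\alpha}+4\alpha V_g\le\bar\epsilon^2 .$$

**One Step.** We have $\langle\nabla J(\theta_k),\hat g_k/\|\hat g_k\|\rangle\ge\|\nabla J(\theta_k)\|-2\|e_k\|$. By smoothness,
$$J(\theta_{k+1})\ge J(\theta_k)+\eta\|\nabla J(\theta_k)\|-E_k,\qquad E_k:=2\eta\|e_k\|+\tfrac12L\eta^2.\tag{7}$$
The total loss $E=\sum_{k<K}E_k$ satisfies $\mathbb E[E]\le2r\bar\epsilon+Lr^2/(2K)\le3\epsilon/8$.

**Part (i).** Let $G_k=J^*-J(\theta_k)-\psi$. By (7) and Lemma A.1(i),
$$G_{k+1}\le(1-\eta/\chi)G_k+E_k .$$
Since $\eta\le\chi$, it follows that $G_K\le e^{-r/\chi}G_0^++E$. Proposition 5.1(i) gives $G_0^+\le e^{-r/\chi}\Delta$, which also holds if $\Delta=0$. Taking expectations proves (i).

**Part (ii).** We may assume $\Delta>0$, so that $r\le\chi\ln2$. Let $j_k=(J(\theta_k)-J_*)/\Delta$. By (7) and Lemma A.1(ii),
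$$j_{k+1}\ge j_k+\frac\eta\chi\max\{j_k,1-j_k\}-\frac{E_k}\Delta .$$
The Lipschitz properties of $\Phi$ and $\Phi'$ then give
$$\Phi(j_{k+1})\ge\Phi(j_k)+\frac\eta\chi-\frac{2\eta^2}{\chi^2}-\frac{2E_k}\Delta .$$
We sum over $k$, using $\Phi(j_0)\ge r/\chi$ from Proposition 5.1(ii) and $2r^2/\chi^2\le1$. This gives
$$\Phi(j_K)\ge\frac{2r}\chi-\frac1K-\frac{2E}\Delta .$$
Applying $\varrho$ and multiplying by $\Delta\le2R_{\max}/(1-\gamma)$, we get
$$J(\theta_K)\ge J_*+\varrho(2r/\chi)\Delta-\epsilon/4-2E .$$
Taking expectations proves (ii). ∎

## Appendix C: Lower Bound

We prove Theorem 3.4 in six parts.

**Part I: Normalization and Constants.** Translate $\Theta$ so that $\Theta=-\Theta$. Averaging any inscribed ball with its reflection shows that $B(0,r)\subseteq\Theta$. Some boundary point of $\Theta$ has norm $r$, and a supporting hyperplane there is tangent to this ball. After a rotation, we can therefore write $\theta=(w,x)\in\mathbb R\times\mathbb R^{d-1}$ with
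$$B(0,r)\subseteq\Theta\subseteq\{|w|\le r\}.$$

Rescaling $\theta$ leaves $r/\chi$, $C_1^2/\mu_F$ and $L_S/C_1^2$ unchanged, so we may assume $2r=t$. We define the policies on the whole slab $\{|w|\le r\}$ and show that $C_1=\mu_F=D$ are valid constants, for an integer $D$ chosen below. This gives $\chi=1$, as required.

Write $\bar\varrho=\varrho(2r)$ and $\bar J=\gamma+(1-\gamma)\bar\varrho$. Then $\bar\varrho+12\delta=q\bar J\le1$. Take $\sigma$ from Lemma D.2, and set
$$c=\frac{\sigma}{200},\qquad \xi=\frac{c\,\sigma(1-\gamma)}{100}.$$
For this $\xi$, Lemma D.2 provides $\ell$, $b_*$, $\Lambda$, $\Psi$ and $m$ satisfying (P1)–(P4). None of these objects depends on $d$.

For a large integer $W$, let
$$D=Wd,\qquad \omega=W^{1/4}\sqrt D .$$
Below, $o(1)$ denotes a quantity that vanishes as $W\to\infty$, uniformly in $d$, $\theta$ and all indices. At the end, $W$ is fixed to a large value depending only on $(\gamma,t,q)$.

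**Part II: Construction of the Hard Instance.**

*Cells.* Let $N=\lceil e^{(d-1)/8}\rceil$. By Hoeffding's inequality and greedy selection, there are $N\le2^{d}$ points of $\{\pm1\}^{d-1}$ at pairwise Hamming distance at least $(d-1)/4$. Rescaling them gives $x^{(1)},\dots,x^{(N)}\in\mathbb R^{d-1}$ with norm $\ell$ and pairwise distance at least $\ell$.

Fix a smooth function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $0\le S'\le2$. For $v\in[N]$ and $j=1,2,3$, let
$$\beta_{v,j}(x)=S\big(5-j-10\|x-x^{(v)}\|/\ell\big).$$
This function equals $1$ within distance $(4-j)\ell/10$ of $x^{(v)}$ and vanishes beyond distance $(5-j)\ell/10$. Its gradient has norm at most $20/\ell$, and its Hessian has norm $\mathcal O(1)$.

The *cells* $\{\|x-x^{(v)}\|\le0.4\ell\}$ are disjoint, and $|x_1|\le1.4\ell$ on each of them. We also set
$$b_v=b_*\beta_{v,3},\qquad \bar\beta_v=1-\sum_{v'\ne v}\beta_{v',2}.$$

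*MDPs.* There is an initial state $s_\circ$, and there are absorbing states $s_v$ and $s_v^+$ for $v\in[N]$. An action is a triple
$$(v,y,z)\in[N]\times\{0,\tfrac1D,\dots,1\}\times\{0,1,2,3\}^{d-1}.$$
Its reward is $y$ in every state.

In the MDP $\mathcal M_i$, $i\in[N]$, an action with index $v$ moves $s_\circ$ to $s_v$ if $v\ne i$, and to $s_i^+$ if $v=i$. In the reference MDP $\mathcal M_0$, it always moves $s_\circ$ to $s_v$. The component $z$ affects neither rewards nor transitions. Its only role is to supply Fisher information.

*Building blocks.* The component $y$ is drawn from the law $P_\lambda(y)\propto e^{D(\lambda y-\Psi(y))}$. Its mean $M(\lambda)$ satisfies $M'(\lambda)=D\operatorname{Var}_{P_\lambda}(y)$. By Lemma D.3, for all $\lambda\in[\Lambda(-r),\Lambda(r)+b_*]$,
$$M(\lambda)=m(\lambda)+o(1),\qquad M'(\lambda)=m'(\lambda)+o(1).\tag{8}$$

The coordinates of $z$ are drawn from laws of the form
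$$T_\varphi(k)=\tfrac14\big(1+\tfrac12\cos(\varphi+k\pi/2)\big),\qquad k\in\{0,1,2,3\}.$$
Direct computation gives $T_\varphi\ge1/8$, $|\partial_\varphi\ln T_\varphi|\le1$ and $|\partial^2_\varphi\ln T_\varphi|\le3$. The Fisher information of $T_\varphi$ is at least $1/12$.

Finally, define
$$Z_v(\theta)=\frac{\gamma}{c(1-\gamma)}\int_0^{b_v(x)}M(\Lambda(w)+b)\,db,\qquad f_v(\theta)=c\big[\beta_{v,1}(x)(2\ell+x_1)+Z_v(\theta)\big].$$
Both functions are non-negative and vanish outside cell $v$.

*Policies.* In each state, the components of the action are independent.

- At $s_\circ$, the index $v$ has probability $p_v(\theta)\propto e^{Df_v(\theta)}$. The component $y$ has law $P_{\Lambda(w)}$, and $z$ is uniform.
- At an absorbing state, $v$ is uniform, $y\sim P_\lambda$ and $z_j\sim T_{\omega\varphi_j}$. Here $\varphi_j=x_j$ for $j\ge2$, and
$$(\lambda,\varphi_1)=\begin{cases}\big(\Lambda(w),\ \bar\beta_v(x)\,(x_1+Z_v(\theta))\big)&\text{at }s_v,\\ \big(\Lambda(w)+b_v(x),\ \bar\beta_v(x)\,x_1\big)&\text{at }s_v^+.\end{cases}$$

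The parametrization does not depend on $i$. If $\|x-x^{(v)}\|\le0.3\ell$, then $f_v\ge0.6c\ell$ and every other $f_{v'}$ vanishes. Hence, at such points,
$$p_v(\theta)\ge1-2^de^{-0.6c\ell Wd}=1-o(1).\tag{9}$$

**Part III: Regularity and Concentrability.** Since $b_*\le\xi\ell$, we have $\|\nabla b_v\|\le20\xi\le\sigma/4$. Next,
$$\partial_wZ_v=\frac{\gamma\,\Lambda'(w)}{c(1-\gamma)}\big[M(\Lambda(w)+b_v(x))-M(\Lambda(w))\big].\tag{10}$$
By (P3), (8) and $0\le M\le1$,
$$\|\nabla Z_v\|\le\frac{\xi+o(1)+20\xi}{c(1-\gamma)}\le\frac\sigma4.\tag{11}$$
It follows that $\|\nabla f_v\|\le c(68+1+\sigma/4)\le\sigma/2$. Also $\|\nabla\varphi_1\|\le30$, because $\nabla\bar\beta_v$ is supported in cells where $Z_v=0$ and $|x_1|\le1.4\ell$.

We now bound the score of each component.

- The score of $y$ is $D(y-M(\lambda))\nabla\lambda$. By (P2) and (8), its norm is at most $D(1-\sigma+o(1))$ at $s_\circ$, and at most $D(1-3\sigma/4+o(1))$ elsewhere.
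- Near any $\theta$, at most one $f_v$ is non-zero. The score of the index $v'$ at $s_\circ$ is then $D(\mathbf 1\{v'=v\}-p_v)\nabla f_v$, with norm at most $D\sigma/2$.
- The score of $z$ at an absorbing state has norm at most $\omega(30+\sqrt d)\le31W^{-1/4}D$.

Uniform components have zero score. In every state, the total score thus has norm at most $D$ for large $W$, so we can take $C_1=D$.

By (8), $M'=\mathcal O(1)$. Hence $f_v$, $\lambda$ and $\varphi_1$ have first and second derivatives of norm $\mathcal O(1)$. The log-probabilities of $v$, $y$ and $z$ then have Hessians of norm $\mathcal O(D^2)$, $\mathcal O(D)$ and $\mathcal O(\omega^2)$, respectively. For $z$, note that the coordinates $j\ge2$ contribute a diagonal matrix. Since $\omega\le D$, Assumption 3.1 holds with $L_S=\mathcal O(D^2)$.

Every action has probability at least $e^{-\mathcal O(D)}$ under every policy. Every reachable pair therefore has $\nu^\theta(s,a)\ge e^{-\mathcal O(D)}$, which gives $\ln\kappa=\mathcal O(d)$. Part VI shows that a maximizer exists.

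**Part IV: Fisher Non-Degeneracy.** Fix $\mathcal M_i$ and $\theta$, and let $F_s$ be the Fisher matrix of $\pi_\theta(\cdot\mid s)$. We first select a typical absorbing state $\bar s$.

If $\|x-x^{(v)}\|\le0.3\ell$ for some $v$, let $\bar s$ be the successor of the index $v$. By (9), it is reached with probability $1-o(1)$, and $\bar\beta_v=1$ near $x$. Otherwise, $\bar\beta_v=1$ and $b_v=Z_v=0$ near $\theta$ for all $v$. All absorbing states then carry the same policy near $\theta$, and we let $\bar s$ be any of them.

In both cases,
$$F(\theta)\succeq(1-\gamma)F_{s_\circ}+\gamma(1-o(1))F_{\bar s},\tag{12}$$
and, near $\theta$, the pair $(\lambda,\varphi_1)$ at $\bar s$ equals either $(\Lambda(w),\,x_1+Z_v)$ or $(\Lambda(w)+b_v,\,x_1)$.

Let $h=(h_w,h_1,\dots,h_{d-1})$ be a unit vector. Fisher information adds over independent components, so
$$h^\top F_{\bar s}h\ge DM'(\lambda)\langle\nabla\lambda,h\rangle^2+\frac{D\sqrt W}{12}X,\qquad X:=\langle\nabla\varphi_1,h\rangle^2+\sum_{j\ge2}h_j^2,$$
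and
$$h^\top F_{s_\circ}h\ge DM'(\Lambda(w))\,\Lambda'(w)^2h_w^2 .$$

If $X\ge24/(\gamma\sqrt W)$, then (12) gives $h^\top F(\theta)h\ge(2-o(1))D$.

Otherwise $X=o(1)$, and we consider the two forms of $(\lambda,\varphi_1)$.

- If $\varphi_1=x_1+Z_v$, then (11) gives $|h_1|\le\sigma/4+o(1)$. Moreover $\langle\nabla\lambda,h\rangle=\Lambda'(w)h_w$.
- If $\varphi_1=x_1$, then $\|(h_1,\dots,h_{d-1})\|=o(1)$. Hence $\langle\nabla\lambda,h\rangle=\Lambda'(w)h_w+o(1)$.

In either case, $h_w^2\ge1-\sigma^2/16-o(1)$. By (P1) and (8), both $h^\top F_{s_\circ}h$ and $h^\top F_{\bar s}h$ are at least
$$D\big[(1+\sigma)(1-\sigma^2/16)-o(1)\big]\ge D(1+\sigma/2).$$
By (12), $F(\theta)\succeq DI$ for large $W$. So we can take $\mu_F=D$, and $C_1^2/\mu_F=Wd$.

**Part V: Exact Compatibility.** Fix $\mathcal M_i$ and $\theta$. At an absorbing state, $A^\theta=y-M(\lambda)$. At the initial state,
$$A^\theta=y-M(\Lambda(w))+\frac\gamma{1-\gamma}\big[M(\Lambda(w)+b_i(x))-M(\Lambda(w))\big]\big(\mathbf 1\{v=i\}-p_i\big).\tag{13}$$
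We exhibit a vector $h$ such that, at every reachable state and for every action,
$$h^\top\phi_\theta=D\Lambda'(w)\,A^\theta.\tag{14}$$
Let $\mathbf e_w$ and $\mathbf e_1$ be the unit vectors along $w$ and $x_1$.

*Case 1: $b_v(x)=0$ for all $v\ne i$.* Take $h=\mathbf e_w$. For $v\ne i$, the function $Z_v(\cdot,x)$ vanishes identically. Hence no phase $\varphi_j$ at a reachable absorbing state varies with $w$, since these states are $s_i^+$ and the $s_v$ with $v\ne i$.

The component $y$ contributes $D\Lambda'(w)(y-M(\lambda))$, which proves (14) at the absorbing states. At $s_\circ$, only $f_i$ varies with $w$, so the index contributes $D(\mathbf 1\{v=i\}-p_i)\,c\,\partial_wZ_i$. By (10), this is $D\Lambda'(w)$ times the last term of (13).

*Case 2: $b_v(x)>0$ for some $v\ne i$.* Take
$$h=\mathbf e_w-\frac{\partial_wZ_v}{1+\partial_{x_1}Z_v}\,\mathbf e_1,$$
which is well defined by (11). The derivative of $x_1+Z_v$ along $h$ is zero. Since $\|x-x^{(v)}\|<0.2\ell$, the following hold near $\theta$:

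- $f_v=c(2\ell+x_1+Z_v)$, and every other $f_{v'}$ is zero;
- $\varphi_1=x_1+Z_v$ at $s_v$, and $\varphi_1=0$ at every other reachable absorbing state;
- $b_i=0$, so $\lambda=\Lambda(w)$ at every reachable state.

Thus only $y$ contributes to $h^\top\phi_\theta$, and it contributes $D\Lambda'(w)(y-M(\Lambda(w)))$. The last term of (13) vanishes, so (14) holds.

Substituting (14) into (1) gives $(1-\gamma)u(\theta)=h/(D\Lambda'(w))$. Hence $A^\theta=(1-\gamma)u(\theta)^\top\phi_\theta$ at every reachable pair, and $\epsilon_{\rm bias}=0$. The error also vanishes under the state-action distribution of any other policy. The instances therefore satisfy the transferred-error assumption of Ding et al. (2022) as well.

**Part VI: Value Gap and Indistinguishability.** The return in $\mathcal M_i$ satisfies
$$(1-\gamma)J_i(\theta)=M(\Lambda(w))+\gamma\,p_i(\theta)\big[M(\Lambda(w)+b_i(x))-M(\Lambda(w))\big]\in[0,1].$$
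If $x$ is outside cell $i$, then (P4) and (8) give
$$(1-\gamma)J_i(\theta)\le\bar\varrho+2\delta.\tag{15}$$
The point $\theta^{(i)}=(\sqrt{r^2-\ell^2},x^{(i)})$ has norm $r$, so it lies in $\Theta$. By (P4), (8) and (9),
$$(1-\gamma)J_i(\theta^{(i)})\ge\bar J-3\delta\ge\bar\varrho+9\delta.\tag{16}$$
In particular, the supremum of $J_i$ is attained on the compact part of $\Theta$ where $x$ lies in cell $i$. Since $J_*\ge0$, the target value satisfies
$$(1-\gamma)(J_*+q\Delta)\ge q(\bar J-3\delta)\ge\bar\varrho+9\delta.\tag{17}$$

Now take an algorithm with budget $n\le\delta N-1$, and run it on $\mathcal M_0$. Let $\mathcal I\subseteq[N]$ consist of the indices it plays at $s_\circ$, together with the index of the cell containing its output, if there is one. Then $|\mathcal I|\le n+1$, so some $i$ has $\Pr(i\in\mathcal I)\le\delta$.

Run the algorithm on this $\mathcal M_i$ with the same internal and stopping randomness. The two MDPs differ only when the index $i$ is played at $s_\circ$. On the event $i\notin\mathcal I$, the two runs therefore coincide, and the output lies outside cell $i$. By (15),
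$$(1-\gamma)\,\mathbb E[J_i(\hat\theta)]\le\bar\varrho+3\delta .$$
By (17), the algorithm misses ratio $q$ by at least $6\delta/(1-\gamma)$. This proves the theorem. The same count applies to $n$ queries to a generative model. ∎

**Remark C.1.** At the point $(r,0)\in\Theta$, the gradient of $J_i$ is a positive multiple of the outer normal $\mathbf e_w$, so the projected gradient vanishes. By (15) and (16), this point is suboptimal by at least $7\delta/(1-\gamma)$. Projected gradient domination thus fails on these instances for every smaller bias, although $\psi=0$.

## Appendix D: Technical Lemmas

The first lemma is a smooth case of the classical decrease principle (Clarke et al., 1998).

**Lemma D.1 (Slope).** *Let $U:B(\theta_0,r)\to[-\infty,\infty)$ be upper semicontinuous and finite at $\theta_0$. Suppose that $U$ is differentiable with $\|\nabla U\|\ge1$ at every interior point where it is finite. Then $\max U\ge U(\theta_0)+r$.*

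*Proof.* For $c\in(0,1)$, let $\theta$ maximize $U-c\|\cdot-\theta_0\|$ over the ball. Then $U(\theta)$ is finite, and $U(\theta')-U(\theta)\le c\|\theta'-\theta\|$ for all $\theta'$ in the ball. If $\theta$ were interior, this would give $\|\nabla U(\theta)\|\le c<1$. So $\|\theta-\theta_0\|=r$, and $U(\theta)\ge U(\theta_0)+cr$. Let $c\to1$. ∎

**Lemma D.2 (Profile).** *Let $0<2r<\ln4$, $\bar\varrho=\varrho(2r)$ and $0<\delta<(1-\bar\varrho)/3$. There is $\sigma\in(0,\delta/2]$ such that, for every $\xi\in(0,1/2]$, there exist*

- *numbers $\ell\in(0,r)$ and $b_*\in(0,\xi\ell]$,*
- *a smooth function $\Lambda$ on $[-r,r]$ with $0<\Lambda'\le2$,*
- *a function $\Psi\in C^2[0,1]$ with $\Psi''>0$ and $[\Lambda(-r),\Lambda(r)+b_*]\subset(\Psi'(0),\Psi'(1))$,*

*with the following properties. Let $m=(\Psi')^{-1}$ and $w_\ell=\sqrt{r^2-\ell^2}$. For all $|w|\le r$ and $\lambda\in[\Lambda(w),\Lambda(w)+b_*]$:*

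*(P1) $\Lambda'(w)^2\,m'(\lambda)\ge1+\sigma$;*

*(P2) $\Lambda'(w)\max\{m(\lambda),1-m(\lambda)\}\le1-\sigma$;*

*(P3) $\Lambda'(w)\big(m(\lambda)-m(\Lambda(w))\big)\le\xi$;*

*(P4) $\bar\varrho\le m(\Lambda(w_\ell))\le m(\Lambda(r))\le\bar\varrho+\delta$, and $m(\Lambda(w_\ell)+b_*)\ge1-2\delta$.*

*Proof.* **Step 1: a slow profile.** For $\varsigma>0$, let $y_0$ solve
$$y_0'=\tfrac12+\sqrt{(y_0-\tfrac12)^2+\varsigma^2},\qquad y_0(-r)=\varsigma .$$
This function is smooth and satisfies $y_0'>\max\{y_0,1-y_0\}$. With $\Phi$ from (4), we get $(\Phi\circ y_0)'>1$, so $y_0(r)>\bar\varrho$. By Grönwall's inequality, $y_0(r)\to\bar\varrho$ as $\varsigma\to0$. Fix $\varsigma$ with $y_0(r)\le\bar\varrho+\delta/2$.

By compactness, there is $\sigma\in(0,\delta/2]$ such that, on $[-r,r]$,
$$y_0'\ge\frac{1+2\sigma}{1-2\sigma}\big(\max\{y_0,1-y_0\}+\sigma\big).$$

**Step 2: a steep end.** Given $\xi$, let $y_1(w)=y_0(w)+\sigma e^{4(w-r)/(\sigma\xi)}$. Then
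$$\bar\varrho<y_1(r)\le\bar\varrho+\delta,\qquad y_1'(r)\ge\frac4\xi,\qquad y_1'\ge\frac{1+2\sigma}{1-2\sigma}\max\{y_1,1-y_1\}.$$
Define $\Lambda$ by $\Lambda(r)=0$ and $\Lambda'=(1+2\sigma)/y_1'$. Then $0<\Lambda'\le2$ and $\Lambda'(r)\le\xi/2$. Define $m$ on $[\Lambda(-r),0]$ by $m(\Lambda(w))=y_1(w)$. At $\lambda=\Lambda(w)$, we have
$$\Lambda'(w)^2m'(\lambda)=1+2\sigma,\qquad \Lambda'(w)\max\{m(\lambda),1-m(\lambda)\}\le1-2\sigma.\tag{18}$$

**Step 3: a jump just beyond the end.** For small $\ell$, let $b_*=3\ell^2/r$, which is at most $\xi\ell$. With the step function $S$ of Appendix C, extend $m$ to $[0,b_*]$ by
$$m(\lambda)=m(0)+m'(0)\lambda+\big(1-2\delta-m(0)\big)\,S(\lambda r/\ell^2).$$
The coefficient of $S$ is positive. Hence $m$ is $C^1$, and $m'\ge m'(0)$ on $[0,b_*]$. For small $\ell$, we also have $m(b_*)<1$.

Extend $m$ linearly on both sides until it reaches $0$ and $1$, and let $\Psi$ be an antiderivative of its inverse. Then $\Psi$ has the stated properties.

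**Step 4: verification for small $\ell$.** Suppose first that $\lambda\le0$. The restriction of $m$ to $[\Lambda(-r),0]$ does not depend on $\ell$, and $|\lambda-\Lambda(w)|\le b_*\to0$ as $\ell\to0$. So (P1)–(P3) follow from (18) and the uniform continuity of $m$ and $m'$.

Suppose next that $\lambda>0$. Then $\Lambda(w)>-b_*$, so $w\to r$ uniformly as $\ell\to0$. For small $\ell$, this gives $\Lambda'(w)\le\xi\le1-\sigma$ and, by (18), $\Lambda'(w)^2m'(0)\ge1+\sigma$. Since $m'(\lambda)\ge m'(0)$ and $0\le m\le1$, (P1)–(P3) follow again.

Finally, $y_1(w_\ell)\ge\bar\varrho$ for small $\ell$, by continuity. Since $r-w_\ell\le\ell^2/r$ and $\Lambda'\le2$, we have $\Lambda(w_\ell)+b_*\ge\ell^2/r$. Hence $m(\Lambda(w_\ell)+b_*)\ge1-2\delta$, which proves (P4). ∎

The last lemma is Laplace's method on a grid.

**Lemma D.3 (Tilted Moments).** *Let $\Psi\in C^2[0,1]$ with $\Psi''>0$, and let $m=(\Psi')^{-1}$. Let $M(\lambda)$ be the mean of $P_\lambda(y)\propto e^{D(\lambda y-\Psi(y))}$ on $\{0,1/D,\dots,1\}$. As $D\to\infty$, $M\to m$ and $M'\to m'$ uniformly on compact subsets of $(\Psi'(0),\Psi'(1))$.*

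*Proof.* It suffices to consider a sequence $\lambda_D\to\lambda$ with $m(\lambda)\in(0,1)$. The variable $\zeta=\sqrt D\,(y-m(\lambda_D))$ lives on a grid of mesh $D^{-1/2}$ whose endpoints tend to $\pm\infty$. By Taylor's theorem, its probabilities are proportional to $\exp(-\Psi''(\tilde y)\zeta^2/2)$, for some $\tilde y$ between $y$ and $m(\lambda_D)$.

These weights converge locally uniformly to $\exp(-\zeta^2/(2m'(\lambda)))$, and they are dominated by $\exp(-\zeta^2\min\Psi''/2)$. The Riemann sums for the moments of order $0$, $1$ and $2$ therefore converge. This gives $\mathbb E[\zeta]\to0$ and $\operatorname{Var}(\zeta)\to m'(\lambda)$. Since $M'(\lambda_D)=D\operatorname{Var}(y)=\operatorname{Var}(\zeta)$, both claims follow. ∎
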